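# Greedy Sensor Selection Without Submodularity: A Short Proof of the Volume Ratio Guarantee for $n\ge2$ and Small $\epsilon$

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article revisits the $(1-1/e)$ guarantee stated by Liu, Hua, Xu, Leus, and Wang for their Ratio algorithm, which selects $k$ of $N$ sensors to estimate $n\le k$ parameters. Their cost function replaces zero eigenvalues by a very small constant $\epsilon$ that obeys an explicit condition. Under that condition, we prove their inequality unchanged for all $n\ge2$ and $\epsilon\le10^{-4}$. The proof needs only Hadamard's inequality, the Cauchy–Binet formula, and a pigeonhole argument in the plane. Some restriction is unavoidable: under their condition alone, the inequality can fail for $n=1$, and for $n=2$ with $\epsilon=0.003$. We also show that the bound $\epsilon\le10^{-4}$ can be dropped when $n\ge60$, or when $n\ge2$ and $N\ge n+10^4$.**

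***Index Terms*—Greedy sensor selection, D-optimality, volume ratio, Hadamard's inequality.**

## I. Introduction

A sensor network can often activate only a few of its nodes. For linear measurements, a common design goal is to activate the $k$ sensors whose Fisher information matrix (FIM) has the largest determinant. Greedy selection is a cheap way to approach this goal, but its analysis must cope with an FIM that is singular until $n$ sensors have been chosen.

### A. Related Prior Works

Joshi and Boyd [2] treat the problem by convex relaxation. Guarantees for greedy methods usually come from the theorem of Nemhauser, Wolsey, and Fisher [3] on monotone submodular functions. In [4] and [5], it is applied after a multiple of the identity is added to the FIM, so the bounds concern a regularized determinant. The recent bounds of this type for pivoted QR [6, Corollary 4.2] and its block version [7, Theorem 3.6] require linear independence and do not cover $k>n$.

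Liu et al. [1] modify only the zero eigenvalues, and state a bound on the unregularized determinant [1, Theorem 1]. Their argument has three parts: monotonicity through eigenvalue perturbation, submodularity through a case analysis on the ranks of four sets, and the theorem of [3]. We know of no other proof of this bound. Remark 1 below identifies two gaps in theirs.

Several of our tools are known. The recursion in Lemma 1 is that of [3], and analyzing greedy growth separately from its initial set is an idea used in [8]. The first estimate of Lemma 2 is a variant of the volume bounds for pivoted QR in [9] and [10, Proposition 1 and Corollary 2]; the latter also applies the Cauchy–Binet formula as we do. The disjoint triangles in Appendix A are the elementary argument for Heilbronn's triangle problem [11].

### B. Contributions

In [1], $\epsilon$ is required to satisfy [1, eq. (28)] and to be very small, but no size is specified. We call $\epsilon$ *admissible* if it satisfies that equation.

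1) We give a short proof of [1, Theorem 1] for $n\ge2$ and every admissible $\epsilon\le10^{-4}$. In place of submodularity, it uses two direct estimates on the first $n$ selected sensors.
2) We show that the theorem is false under admissibility alone. The assumption $n\ge2$ cannot be removed, and $10^{-4}$ cannot be raised to $3\cdot10^{-3}$.
3) As a supplement, we show that admissibility alone does suffice for all but finitely many pairs $(n,N)$ with $n\ge2$.

Section II fixes the setting, Section III contains the examples and the proof, and Section IV concludes.

*Notations:* Sets are calligraphic, and matrices and column vectors are bold. Logarithms are natural. We write $\tilde k=(1-1/k)^k$, which increases with $k$ toward $1/e$.

## II. Problem Analysis and Statement

### A. Linear Model and Cost Function

The measurement vectors $\boldsymbol\phi_i$, $i\in\mathcal N=\{1,\dots,N\}$, span $\mathbb R^n$. The FIM of $\mathcal S\subseteq\mathcal N$ is $\mathbf F(\mathcal S)=\sum_{i\in\mathcal S}\boldsymbol\phi_i\boldsymbol\phi_i^{\mathrm T}$. Fix $k$ with $n\le k\le N$, and let $\mathcal S_{\rm opt}$ maximize $\det\mathbf F(\mathcal S)$ subject to $|\mathcal S|=k$.

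Following [1], take the eigenvalue decomposition $\mathbf F(\mathcal N)=\mathbf V\boldsymbol\Lambda\mathbf V^{\mathrm T}$ and put $\boldsymbol\psi_i=\boldsymbol\Lambda^{-1/2}\mathbf V^{\mathrm T}\boldsymbol\phi_i$. Let $\boldsymbol\Psi_{\mathcal S}$ have rows $\boldsymbol\psi_i^{\mathrm T}$, $i\in\mathcal S$, and let $\tilde{\mathbf F}(\mathcal S)=\boldsymbol\Psi_{\mathcal S}^{\mathrm T}\boldsymbol\Psi_{\mathcal S}$. Then

$$\tilde{\mathbf F}(\mathcal N)=\mathbf I,\qquad \det\tilde{\mathbf F}(\mathcal S)=\frac{\det\mathbf F(\mathcal S)}{\det\mathbf F(\mathcal N)}.\tag{1}$$

Let $r(\mathcal S)$ be the rank of $\tilde{\mathbf F}(\mathcal S)$ and $\kappa(\mathcal S)$ the product of its nonzero eigenvalues, with $\kappa(\varnothing)=1$. By (1), $\kappa(\mathcal S)\le1$ and $\|\boldsymbol\psi_i\|\le1$. The cost function [1, eq. (25)] is

$$f(\mathcal S)=\log\kappa(\mathcal S)+(n-r(\mathcal S))\log\epsilon.\tag{2}$$

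A second expression for $\kappa$ is given in [1, eq. (15)] and can differ from this one below full rank. We use the one that enters the cost function and the algorithm.

**Definition 1 (Admissibility [1, eq. (28)]):** A constant $\epsilon$ is admissible if $0<\epsilon<\min_i\|\boldsymbol\psi_i\|$ and

$$\epsilon^{\,r(\mathcal T)-r(\mathcal S)}\kappa(\mathcal S)<\kappa(\mathcal T)\tag{3}$$

for all nonempty $\mathcal S,\mathcal T\subseteq\mathcal N$ with $r(\mathcal S)<r(\mathcal T)$.

Call $\mathcal B$ *independent* if $r(\mathcal B)=|\mathcal B|$. In that case $\kappa(\mathcal B)$ is the Gram determinant $\det(\boldsymbol\Psi_{\mathcal B}\boldsymbol\Psi_{\mathcal B}^{\mathrm T})$. We use three textbook facts [12].

- *Hadamard's inequality:* the determinant of a positive semidefinite matrix is at most the product of its diagonal entries.
- *Base times height:* if $i\notin\mathcal B$ and $\mathcal B\cup\{i\}$ is independent, then

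$$\kappa(\mathcal B\cup\{i\})=\kappa(\mathcal B)\,\operatorname{dist}\big(\boldsymbol\psi_i,\operatorname{span}\{\boldsymbol\psi_j\}_{j\in\mathcal B}\big)^2.\tag{4}$$

- *Cauchy–Binet formula:* with $\mathcal B$ ranging over the independent subsets of $\mathcal S$ of size $r(\mathcal S)$,

$$\kappa(\mathcal S)=\sum_{\mathcal B}\kappa(\mathcal B).\tag{5}$$

### B. The Ratio Algorithm and Its Guarantee

The `Ratio` algorithm [1, Algorithms 1 and 2] starts from $\mathcal S^{(0)}=\varnothing$ and builds $\mathcal S^{(l)}=\{s_1,\dots,s_l\}$. At step $l\le n$, it adds the unused sensor that maximizes the Gram determinant. At step $l>n$, it adds the one that maximizes $\boldsymbol\psi_i^{\mathrm T}\tilde{\mathbf F}^{-1}(\mathcal S^{(l-1)})\boldsymbol\psi_i$. Ties may be broken arbitrarily.

By (4), step $l\le n$ picks a vector farthest from the span of those already chosen. Denote this distance by $d_l$, and let $\mathbf u_1,\dots,\mathbf u_n$ be the Gram–Schmidt orthonormalization of $\boldsymbol\psi_{s_1},\dots,\boldsymbol\psi_{s_n}$. Since the spans grow and $\mathbf u_l$ is orthogonal to the span before step $l$,

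$$d_1\ge\dots\ge d_n>0,\qquad |\mathbf u_l^{\mathrm T}\boldsymbol\psi_i|\le d_l\ \ (i\in\mathcal N),\qquad \kappa(\mathcal S^{(n)})=\prod_{l=1}^n d_l^2.\tag{6}$$

The guarantee to be proved is [1, eq. (44)]:

$$f(\mathcal S^{(k)})\ge\Big(1-\frac1e\Big)f(\mathcal S_{\rm opt})+\tilde k\,n\log\epsilon.\tag{7}$$

## III. Theoretical Performance Analysis

### A. Necessity of the Restrictions: Two Toy Examples

*Dimension one.* Let $n=1$, $N\ge2$, all $\boldsymbol\phi_i=1$, and $\epsilon=1/N$, which is admissible. Then (7) reads $\log(N/k)\le e\tilde k\log N$. As $e\tilde k<1$, this fails for every fixed $k$ once $N$ is large. No guarantee is needed for $n=1$, because the algorithm then picks the $k$ largest $|\boldsymbol\phi_i|$ and is optimal.

*Dimension two.* Let $n=k=2$ and $N=100$, with

$$\boldsymbol\phi_1=[50,0]^{\mathrm T},\quad\boldsymbol\phi_2=[49,1]^{\mathrm T},\quad\boldsymbol\phi_3=[49,-1]^{\mathrm T},\quad\boldsymbol\phi_4=\dots=\boldsymbol\phi_{100}=[0,1]^{\mathrm T}.$$

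Here $\mathbf F(\mathcal N)=\operatorname{diag}(7302,99)$ has determinant $D=722898$. Every set of rank two has $\kappa\ge49^2/D>0.0033$, every set has $\kappa\le1$, and $\min_i\|\boldsymbol\psi_i\|>0.1$. Hence $\epsilon=0.003$ is admissible.

The algorithm starts with sensor 1, since $50^2/7302>49^2/7302+1/99$. Whichever sensor follows, $\kappa(\mathcal S^{(2)})=50^2/D$, whereas $\kappa(\mathcal S_{\rm opt})=98^2/D$. The left side of (7) is then below $-5.66$ and the right side is above $-5.64$, so (7) fails.

**Remark 1 (Why not use submodularity?):** Admissibility does not make $f$ submodular, contrary to [1, Lemma 2]. Take $\boldsymbol\phi_1=[1,0]^{\mathrm T}$ followed by $m\ge2$ copies of $[0,1]^{\mathrm T}$. Every positive $\epsilon<1/m$ is admissible, yet for $\epsilon>1/(2m)$,

$$f(\{2\})-f(\varnothing)=\log\frac1{m\epsilon}<\log2=f(\{2,3\})-f(\{3\}).$$

This occurs with arbitrarily small $\epsilon$. Moreover, even for submodular $f$, the theorem of [3] gives (7) only with $1-\tilde k$ in place of $1-1/e$. That is a weaker bound, because $f(\mathcal S_{\rm opt})\le0$.

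### B. Near-Optimal Results for Small $\epsilon$

Write

$$L=\log(1/\epsilon),\qquad \Delta=f(\mathcal S_{\rm opt})-f(\mathcal S^{(n)}).$$

We have $\Delta\ge0$, since $f(\mathcal S_{\rm opt})\ge f(\mathcal S^{(k)})\ge f(\mathcal S^{(n)})$. The first lemma reduces the problem to estimating $\Delta$ and $f(\mathcal S^{(n)})$, and the next two supply these estimates.

**Lemma 1:** The `Ratio` algorithm satisfies

$$f(\mathcal S^{(k)})\ge\Big(1-\frac1e\Big)f(\mathcal S_{\rm opt})+\frac1e f(\mathcal S^{(n)})-\Big(1-\frac1e\Big)\frac nk\Delta.$$

*Proof:* For $n\le l<k$, put $\mathbf A=\tilde{\mathbf F}(\mathcal S^{(l)})\succ\mathbf 0$ and $\mathcal D=\mathcal S_{\rm opt}\setminus\mathcal S^{(l)}$. Adding sensor $i$ raises $f$ by $\log(1+\boldsymbol\psi_i^{\mathrm T}\mathbf A^{-1}\boldsymbol\psi_i)\ge0$, and the algorithm maximizes this gain. Since $\tilde{\mathbf F}(\mathcal S_{\rm opt})\preceq\mathbf A+\boldsymbol\Psi_{\mathcal D}^{\mathrm T}\boldsymbol\Psi_{\mathcal D}$, Hadamard's inequality gives

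$$f(\mathcal S_{\rm opt})-f(\mathcal S^{(l)})\le\log\det\big(\mathbf I+\boldsymbol\Psi_{\mathcal D}\mathbf A^{-1}\boldsymbol\Psi_{\mathcal D}^{\mathrm T}\big)\le k\big(f(\mathcal S^{(l+1)})-f(\mathcal S^{(l)})\big).$$

Each step therefore removes at least a fraction $1/k$ of the gap to the optimum. By convexity of $e^{x-1}$ on $[0,1]$,

$$f(\mathcal S_{\rm opt})-f(\mathcal S^{(k)})\le\Big(1-\frac1k\Big)^{k-n}\Delta\le e^{n/k-1}\Delta\le\frac\Delta e+\Big(1-\frac1e\Big)\frac nk\Delta.$$

Substituting the definition of $\Delta$ in the term $\Delta/e$ gives the claim. ■

**Lemma 2:** If $n\ge2$ and $\epsilon$ is admissible, then $\Delta\le\min\{n\log k,\ k\log2+L\}$.

*Proof:* Hadamard's inequality in the basis $\{\mathbf u_l\}$ and (6) give

$$\kappa(\mathcal S_{\rm opt})\le\prod_{l=1}^n\ \sum_{i\in\mathcal S_{\rm opt}}(\mathbf u_l^{\mathrm T}\boldsymbol\psi_i)^2\le k^n\kappa(\mathcal S^{(n)}).$$

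For the second bound, (5) writes $\kappa(\mathcal S_{\rm opt})$ as a sum of at most $2^k$ terms $\kappa(\mathcal B)$. For any $i\in\mathcal B$, we have $\kappa(\mathcal B)\le\kappa(\mathcal B\setminus\{i\})<\kappa(\mathcal S^{(n)})/\epsilon$ by (4), $\|\boldsymbol\psi_i\|\le1$, and (3). ■

**Lemma 3:** If $n\ge2$ and $\epsilon$ is admissible, then $f(\mathcal S^{(n)})\ge-\frac n2(L+\log2)$.

*Proof:* Given in Appendix A. ■

**Theorem 1:** Let $2\le n\le k\le N$, and let $\epsilon\le10^{-4}$ be admissible. Then every step of the `Ratio` algorithm is a greedy step for $f$, inequality (7) holds, and

$$\log\det\mathbf F(\mathcal S^{(k)})\ge\Big(1-\frac1e\Big)\log\det\mathbf F(\mathcal S_{\rm opt})+\frac1e\log\det\mathbf F(\mathcal N)+\tilde k\,n\log\epsilon.\tag{8}$$

*Proof:* By (3), among nonempty sets a higher rank means a larger $f$, and every singleton has rank one. So at a step $l\le n$, a maximizer of $f$ raises the rank. Among such candidates, $f$ is the logarithm of the Gram determinant plus a constant. The steps $l>n$ were treated in Lemma 1. This proves the first claim.

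Inserting Lemma 3 into Lemma 1 gives

$$f(\mathcal S^{(k)})\ge\Big(1-\frac1e\Big)f(\mathcal S_{\rm opt})-c\,nL,\qquad c=\frac1{2e}\Big(1+\frac{\log2}L\Big)+\Big(1-\frac1e\Big)\frac{\Delta}{kL}.\tag{9}$$

It remains to check that $c\le\tilde k$. Since $L>9.21$, the first term of $c$ is below $0.198$, and $(1-1/e)/L<0.069$. For $k\ge7$, the second bound of Lemma 2 yields

$$c<0.198+0.069\log2+0.633/7<0.337<(6/7)^7\le\tilde k.$$

For $k\le6$, the first bound and $n\le k$ yield $c<0.198+0.069\log k$, which gives:

| $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $c$ is below | 0.246 | 0.274 | 0.294 | 0.310 | 0.322 |
| $\tilde k$ is at least | 0.250 | 0.296 | 0.316 | 0.327 | 0.334 |

This proves (7). Both sets in (7) have rank $n$, so (1) turns (7) into (8), which is [1, eq. (45)]. ■

### C. Near-Optimal Results for Every Admissible $\epsilon$

The proof of Theorem 1 is independent of this subsection. Here we show that its bound on $\epsilon$ matters for only finitely many problem sizes.

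**Proposition 1:** Let $2\le n\le k\le N$, and let $\epsilon$ be admissible. Then $\epsilon<1/(N-n+1)$. Moreover, the conclusions of Theorem 1 hold without assuming $\epsilon\le10^{-4}$ in each of these cases:

- i) $N\ge n+10^4$;
- ii) $k\ge20$ and $N\ge n+59$;
- iii) $n\ge60$.

*Proof:* Given in Appendix B. ■

**Remark 2 (What is covered, and what is not?):** Theorem 1 quantifies the assumption in [1] that $\epsilon$ is very small, and Case i) quantifies its assumption $N\gg n$. For admissible $\epsilon$ and $n\ge2$, either is sufficient. Case ii) includes the setting $n=20$, $N=100$ simulated in [1]. The cases left over all have $n<60$, $N<n+10^4$, and $\epsilon>10^{-4}$. Our second example shows that (7) fails for some of them. We do not determine exactly which.

## IV. Conclusion

For $n\ge2$ and admissible $\epsilon\le10^{-4}$, the guarantee of [1] follows from the usual greedy recursion on nonsingular FIMs and two estimates on the first $n$ sensors. It holds in this range even when the cost function is not submodular. Whether admissibility alone suffices for every $n\ge3$ is left open.

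## Appendix A
## Proof of Lemma 3

We apply (3) to a set of rank $n-1$ with large $\kappa$ and a set of rank $n$ with small $\kappa$. Put

$$\mathcal R=\mathcal S^{(n-2)},\qquad d=d_{n-1}d_n,\qquad \mathbf p_i=[\mathbf u_{n-1}^{\mathrm T}\boldsymbol\psi_i,\ \mathbf u_n^{\mathrm T}\boldsymbol\psi_i]^{\mathrm T}.$$

Thus $\mathbf p_i$ represents the component of $\boldsymbol\psi_i$ orthogonal to the vectors of $\mathcal R$. The nonzero $\mathbf p_i$ determine $M\ge2$ distinct lines through the origin.

*A large set of rank $n-1$.* By (1), $\sum_i\|\mathbf p_i\|^2=2$, so one line carries at least $2/M$ of this sum. Let $\mathcal L$ index the nonzero $\mathbf p_i$ on that line. Then $\mathcal R\cup\mathcal L$ has rank $n-1$, and (5) and (4) give

$$\kappa(\mathcal R\cup\mathcal L)\ge\sum_{i\in\mathcal L}\kappa(\mathcal R)\|\mathbf p_i\|^2\ge\frac2M\,\kappa(\mathcal R).$$

*A small set of rank $n$.* Take one nonzero $\mathbf p_i$ on each line, together with its negative. By (6), these $2M$ points lie in the rectangle $[-d_{n-1},d_{n-1}]\times[-d_n,d_n]$, of area $4d$. Points adjacent in angular order form $2M$ nondegenerate triangles with the origin. These lie in the rectangle and have disjoint interiors, so one has area at most $2d/M$. Hence some pair has $0<|\det[\mathbf p_i,\mathbf p_j]|\le4d/M$.

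The pair $s_{n-1},s_n$ has determinant $d$. Let $\{i,j\}$ be whichever of these two pairs has the smaller absolute determinant. Applying (4) twice,

$$\kappa(\mathcal R\cup\{i,j\})=\kappa(\mathcal R)\,(\det[\mathbf p_i,\mathbf p_j])^2\le\frac{4d^2}M\,\kappa(\mathcal R).$$

When (3) is applied to these two sets, $M$ cancels and leaves $\epsilon<2d^2$. By (6), $d_l^2\ge d$ for $l\le n-2$. Therefore $\kappa(\mathcal S^{(n)})\ge d^{\,n}>(\epsilon/2)^{n/2}$. ■

## Appendix B
## Proof of Proposition 1

Put $m=N-n+1$ and $\mathcal H=\{i:\mathbf u_n^{\mathrm T}\boldsymbol\psi_i=0\}$. This set contains $\mathcal S^{(n-1)}$ and has rank $n-1$. With $\mathcal B$ ranging over its independent subsets of size $n-1$, (4), (5), and (1) give

$$\sum_{\mathcal B}\sum_{j\notin\mathcal H}\kappa(\mathcal B\cup\{j\})=\kappa(\mathcal H)\sum_{j}(\mathbf u_n^{\mathrm T}\boldsymbol\psi_j)^2=\kappa(\mathcal H).$$

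Each term on the left exceeds $\epsilon\kappa(\mathcal H)$ by (3), so there are fewer than $1/\epsilon$ terms. Every sensor in $\mathcal H\setminus\mathcal S^{(n-1)}$ has a nonzero vector and can be exchanged into $\mathcal S^{(n-1)}$. Hence there are at least $|\mathcal H|-n+2$ sets $\mathcal B$, and at least $(|\mathcal H|-n+2)(N-|\mathcal H|)\ge m$ terms. This proves $L>\log m$.

The proof of Theorem 1 used $\epsilon\le10^{-4}$ only to obtain (7), so it suffices to verify (7).

*Case i):* Here $\epsilon<10^{-4}$, and Theorem 1 applies.

*Case ii):* Here $L>\log60$, so $(\log2)/L<0.17$. By (9) and the second bound of Lemma 2,

$$c<0.184\cdot1.17+0.633\,(0.17+0.05)<0.355<(19/20)^{20}\le\tilde k.$$

*Case iii):* By Case ii), we may assume $m<60$. We use a standard averaging argument. At step $l\le n$, the squared distances of the $\boldsymbol\psi_i$ from the current span sum to $n-l+1$ by (1), and at most $N-l+1$ of them are nonzero. Thus $d_l^2\ge(n-l+1)/(N-l+1)$, and

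$$-f(\mathcal S^{(k)})\le-f(\mathcal S^{(n)})\le\sum_{j=1}^n\log\frac{j-1+m}{j}.$$

The summands are nonincreasing in $j$, so their mean is at most the mean of the first 60. Each summand is also a convex function of $\log m$ that vanishes at $m=1$. Comparing with $m=60$ gives

$$-f(\mathcal S^{(k)})\le\frac n{60}\cdot\frac{\log m}{\log60}\,\log\binom{119}{60}\le\frac{119\log2}{60\log60}\,nL<0.34\,nL<\tilde k\,nL.$$

Since $f(\mathcal S_{\rm opt})\le0$, (7) follows. ■
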